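# Limit Theorems for the Generalized Variance of a Sample with Infinite Variance

Claude

*Autonomous unpublished manuscript*

The determinant of a sample covariance matrix is studied when the dimension $p$ and the sample size $n$ tend to infinity, with $p\le n$ and $p/n\to y\in(0,1]$. The entries of the data matrix are i.i.d., with a bounded density and a regularly varying tail of index $\alpha\in(0,2)$. The logarithm of the determinant, centered at its mean, is shown to be asymptotically normal with a variance proportional to $n$. Square data matrices are included. The leading terms of the mean and the variance are found explicitly, as is the exponential growth rate of the moments of positive order less than $\alpha/2$. The proof combines an identity for positive stable weights with a concavity property of the expected log determinant.

*AMS subject classifications:* Primary 60B20, 60F05; Secondary 62H10, 60E07.

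*Key words and phrases:* Generalized variance, random determinant, logarithmic law, heavy tails, stable distribution.

## 1. Introduction

Let $\mathbf X=(X_{ij})$ be a $p\times n$ matrix of i.i.d. real variables, whose fixed common distribution satisfies

$$X_{11}\text{ has a bounded density},\qquad P(|X_{11}|>t)=t^{-\alpha}\ell(t),\quad 0<\alpha<2, \tag{1.1}$$

with $\ell$ slowly varying. Neither symmetry nor centering is assumed. Let $\mathbf S=\mathbf X\mathbf X^T$, and suppose that

$$n\to\infty,\qquad p\le n,\qquad p/n\to y,\qquad 0<y\le 1. \tag{1.2}$$

Our aim is to find the limit distribution of the logarithm of the generalized variance $|\mathbf S|=\det\mathbf S$.

For normal entries this was done by Jonsson [13, Section 5], who used the factorization of $|\mathbf S|$ into independent $\chi^2$ variables. He relaxed normality for the traces of powers of $\mathbf S$, but not for the determinant. The logarithmic law for non-normal square matrices goes back to Girko [10]. It was proved for exponentially decaying tails by Nguyen and Vu [17], and under a fourth moment by Bao, Pan and Zhou [3]. The rectangular case is treated in [2, 20]. Liu, Shao, Shi and Xu [16] have recently weakened the fourth moment by logarithmic factors. For correlation matrices the law is known down to a tail index of about 3 [12, 15]. All these results require a finite variance.

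Under infinite variance, the limiting eigenvalue distribution was predicted by Cizeau and Bouchaud [9] and established in [5] for symmetric matrices and in [4] for covariance matrices. Bordenave, Caputo and Chafaï [8] controlled log determinants of square matrices to first order, also assuming a bounded density. Closest to our subject, Benaych-Georges, Guionnet and Male [6] proved that regular linear statistics of heavy-tailed symmetric matrices have normal fluctuations of order $\sqrt n$, with covariances given through fixed point equations. The logarithm is not a regular function, and for $y=1$ its singularity lies in the limiting spectrum. We know of no earlier limit distribution for $\log|\mathbf S|$ under infinite variance.

Put $\beta=\alpha/2$. We shall prove that, under (1.1) and (1.2),

$$\frac{\log|\mathbf S|-E\log|\mathbf S|}{\sqrt n}\ \xrightarrow{d}\ N(0,\sigma^2(y)),$$

with an explicit $\sigma^2(y)>0$ (Theorem 5.1). In particular

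$$\sigma^2(1)=\frac{\pi^2}{3}\Big(\frac1{\beta^2}-1\Big)+\frac2\beta\big(\psi(\beta)+\gamma\big),$$

where $\psi=\Gamma'/\Gamma$ and $\gamma$ is Euler's constant. Theorem 4.1 gives the growth of $E|\mathbf S|^\theta$ for $0<\theta<\beta$. It replaces, on the exponential scale, the product of gamma functions in [13, (5.3)].

Two devices are used. The first is to give the columns independent positive stable weights. This only multiplies a square determinant by a known factor, but it makes the successive distances between a row and the span of the earlier rows computable (Section 3). The second is that the expected log determinant is concave in the distribution of the rows. This turns estimates with error $o(n)$ into estimates of single martingale differences (Section 5), so that no local law for the small eigenvalues is needed. The approximation of a heavy-tailed quadratic form by a stable variable is taken from [4, 5, 9]. Recovering a derivative from the values of a concave function is a standard device of statistical mechanics.

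We need a few preliminaries. Let $Z>0$ be the stable variable with $Ee^{-\lambda Z}=e^{-\lambda^\beta}$. It has a positive density on $(0,\infty)$ and finite moments of all orders below $\beta$. For $\theta<\beta$ set

$$m(\theta)=EZ^\theta=\frac{\Gamma(1-\theta/\beta)}{\Gamma(1-\theta)},\qquad q(\theta)=\frac{\beta\,\Gamma(\beta-\theta)}{\Gamma(1-\theta)},\qquad K(\theta)=\log m(\theta)-\frac\theta\beta\log q(\theta). \tag{1.3}$$

Then $E\log Z=\gamma(\beta^{-1}-1)$, $\operatorname{Var}\log Z=\frac{\pi^2}6(\beta^{-2}-1)$, and

$$K'(0)=E\log Z-\frac1\beta\log\Gamma(1+\beta),\qquad K''(0)=\operatorname{Var}\log Z+\frac2\beta(\psi(\beta)+\gamma). \tag{1.4}$$

Choose $b_n$ so that $n\Gamma(1-\beta)P(|X_{11}|>b_n)\to1$. Let $x_1,x_2,\dots$ be the rows of $\mathbf X/b_n$, let $\nu$ be their distribution, and put

$$F=\log|b_n^{-2}\mathbf S|.$$

A generic row is written $x=(\xi_1,\dots,\xi_n)$. By Karamata's Tauberian theorem [7], the concave functions $\chi_n(t)=E(1-e^{-t\xi_1^2})$ satisfy

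$$n\chi_n(t)\to t^\beta\quad\text{locally uniformly for }t\ge0. \tag{1.5}$$

In particular $\|x\|^2\to Z$ in distribution.

Let $V$ have orthonormal columns spanning a subspace $L$ of dimension $d$. Set $L_0=L$ and $L_i=L_{i-1}\cap x_i^\perp$. If $Y$ has rows $x_1,\dots,x_k$, $k\le d$, the method of perpendiculars [10] gives

$$\det(YVV^TY^T)=\prod_{i=1}^k\|P_{L_{i-1}}x_i\|^2. \tag{1.6}$$

Since the entries have a density, $\dim L_i=d-i$ almost surely.

*Notations.* $P_L$ is the orthogonal projection on $L$. We write $\mathbf Z=\operatorname{diag}(Z_1,\dots,Z_n)$, where the $Z_j$ are copies of $Z$, independent of each other and of $\mathbf X$. Positive constants $c,C$ may depend on the law of $X_{11}$ and on fixed parameters. All constants and $o$-terms are uniform in the subspaces and fixed rows that occur, and $n$ is taken large.

## 2. Estimates for a Single Row

Let $\varphi$ be the characteristic function of $X_{11}$ and let $\omega(u)=E\min(u^2X_{11}^2,1)$. By Karamata's theorem, $\omega$ is regularly varying of index $\alpha$ at 0, and $\omega(1/b_n)$ is of exact order $1/n$. Moreover,

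$$\omega(tu)\ge\min(t^2,1)\,\omega(u)\quad\text{for all real }t,u, \tag{2.1}$$

$$\omega(tu)\le Ct^\rho\omega(u)\quad\text{for }0\le t,u\le1\text{ and any fixed }\rho\in(0,\alpha), \tag{2.2}$$

$$|\varphi(u)|\le e^{-c\,\omega(u)}\quad\text{for all real }u. \tag{2.3}$$

The first inequality is immediate and the second is Potter's bound [7]. For the third, put $\tilde X=X_{11}-X_{12}$. For small $u$, Karamata's theorem gives

$$1-|\varphi(u)|^2\ge cu^2E[\tilde X^2;\,|u\tilde X|\le1]\ge c\,\omega(u).$$

Away from 0, $|\varphi|$ is bounded away from 1 because there is a density.

**Lemma 2.1.** *There is $\gamma_0>0$ such that, for independent rows $x,x'$ and every $v\neq0$,*

$$E\exp\Big(2\gamma_0\Big|\log\big|\langle v,x\rangle/\langle v,x'\rangle\big|\Big|\Big)\le C.$$

*Proof.* Rescale $v$ so that $\max|v_j|\le1$ and $\sum\omega(v_j)=\omega(1)$. Put $U=\sum v_jX_{1j}$ and let $U'$ be an independent copy. For $t\ge1$, truncation of the symmetric summands, Chebyshev's inequality and (2.2) give

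$$P(|U-U'|>t)\le4\sum\omega(v_j/t)\le Ct^{-\beta}.$$

We claim that $P(|U|\le t^{-2})\le C/t$. If $\max|v_j|\ge1/t$, then $U$ has a density bounded by $Ct$, and the claim follows. Otherwise (2.2) gives $\sum\omega(uv_j)\ge c|u|^\beta$ for $1\le|u|\le t$. By (2.3) and Esseen's concentration inequality [18],

$$P(|U|\le1/t)\le\frac Ct\int_{-t}^t|Ee^{iuU}|\,du\le\frac Ct.$$

Thus $P(|U/U'|>1+t^3)\le Ct^{-\beta}$. The same holds for $|U'/U|$, and the lemma follows. ∎

**Lemma 2.2.** (i) *If $0<\tau<\beta$ and $w_j\ge0$, then $E(\sum w_j\xi_j^2)^\tau\le C(n^{-1}\sum w_j)^\tau$.*

(ii) *If $-\frac12<\tau<\beta$ and $P$ is an orthogonal projection of rank $d\ge1$, then $E\|Px\|^{2\tau}\le C(n/d)^C$.*

*Proof.* (i) Assume $\sum w_j=n$, put $W=\sum w_j\xi_j^2$, and fix $\tau'\in(\tau,\beta)$. For $\lambda\le1$, concavity and (2.2) give

$$1-Ee^{-\lambda W}\le\sum\chi_n(\lambda w_j)\le n\chi_n(\lambda)\le n\,\omega(\sqrt\lambda/b_n)\le C\lambda^{\tau'}.$$

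Now use $EW^\tau=C\int_0^\infty(1-Ee^{-\lambda W})\lambda^{-\tau-1}d\lambda$.

(ii) By (i), we may assume $\tau<0$. Let $g$ be a standard normal vector and $T=\sum_j\min((Pg)_j^2,1)$. Then $ET\ge cd$, and $\sqrt T$ is a 1-Lipschitz function of $g$. Gaussian concentration gives $P(T<cd)\le Ce^{-cd}$ for a smaller $c$. By (2.3), (2.1) and (2.2), for $\lambda\ge1$,

$$Ee^{-\lambda\|Px\|^2/2}=E\prod_j\varphi\big(\sqrt\lambda(Pg)_j/b_n\big)\le Ee^{-cT\omega(\sqrt\lambda/b_n)}\le Ce^{-cd}+e^{-c(d/n)\lambda^{\beta/2}}.$$

If $v$ is a unit vector in the range of $P$, then $\langle v,x\rangle$ has a density bounded by $C\sqrt n\,b_n$. So the left member is also at most $n^C\lambda^{-1/2}$.

Insert these bounds into $E\|Px\|^{2\tau}=C\int_0^\infty\lambda^{|\tau|-1}Ee^{-\lambda\|Px\|^2/2}d\lambda$. Use the first on $[1,n^A]$ and the second on $[n^A,\infty)$, where $A$ is a large constant. The result is at most $C(n/d)^C+Ce^{-cd}n^{A}$. Since $e^{-cd}d^A$ is bounded, (ii) follows. ∎

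In particular $E\big|\log\|Px\|\big|\le C\log(en/d)$. This justifies the expectations of logarithms below.

## 3. A Comparison Theorem

The next theorem replaces a heavy-tailed matrix by a diagonal matrix of stable variables.

**Theorem 3.1.** *Assume* (1.1) *and let $-\frac12<\theta<\beta$. Let $V$ be a non-random $n\times d$ matrix of rank $d$, and let $Y$ have rows $x_1,\dots,x_d$. Then, uniformly in $d\le n$ and $V$,*

$$\log E|\det YV|^{2\theta}=\log E(\det V^T\mathbf ZV)^\theta+dK(\theta)+\frac\theta\beta\log\frac{d!}{n^d}+o(n), \tag{3.1}$$

$$E\log(\det YV)^2=E\log\det V^T\mathbf ZV+dK'(0)+\frac1\beta\log\frac{d!}{n^d}+o(n). \tag{3.2}$$

*Proof of Theorem 3.1.* Both sides change in the same way when $V$ is multiplied on the right by an invertible matrix. So let the columns of $V$ be an orthonormal basis of a subspace $L$, and put

$$\Delta(L)=\det V^T\mathbf ZV,\qquad R=R(L)=V(V^T\mathbf ZV)^{-1}V^T.$$

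Then $R\mathbf ZR=R$, $\sum Z_jR_{jj}=d$, and

$$x^TRx=\max_{v\in L}\big(2\langle x,v\rangle-v^T\mathbf Zv\big). \tag{3.3}$$

Hence $R(L)$ increases with $L$, and $0\le R\le\mathbf Z^{-1}$, in the sense of quadratic forms. If $P_Lx\ne0$, take $P_Lx/\|P_Lx\|$ as the first column of $V$. Cramer's rule gives

$$\|P_Lx\|^2\,\Delta(L\cap x^\perp)=\Delta(L)\,x^TR(L)x. \tag{3.4}$$

We begin with a rough bound, which will take care of small $d$.

**Lemma 3.1.** *Let $U=(\det YV)^2$ or $U=\Delta(L)$. Then $|\log EU^\theta|$ and $|E\log U|$ are at most $Cd\log(en/d)$.*

*Proof.* Let $-\frac12<\tau<\beta$. In the first case, (1.6) and Lemma 2.2 give $EU^\tau\le\prod_{i\le d}C(n/i)^C$. In the second case, the Cauchy–Binet formula shows that $U$ is a convex combination of products of $d$ distinct $Z_j$. Hence $EU^\tau\le\binom ndm(\tau)^d$. In both cases $\log EU^\tau\le Cd\log(en/d)$. The function $\tau\mapsto\log EU^\tau$ is convex and vanishes at 0, which gives the remaining bounds. ∎

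Let $P_\theta$ and $E_\theta$ refer to the distribution of $\mathbf Z$ reweighted by $\Delta(L)^\theta/E\Delta(L)^\theta$. The determinant $\Delta(L)$ is affine in each $Z_j$, with non-negative coefficients, and $\partial\log\Delta/\partial Z_j=R_{jj}$. If $L\perp e_j$, then $R_{jj}=0$ and $Z_j$ is not reweighted. Otherwise

$$R_{jj}=\frac1{Z_j+r_j},$$

where $r_j\ge0$ depends only on the other weights. Given those weights, $Z_j$ has density $(z+r_j)^\theta/E(Z+r_j)^\theta$ relative to the law of $Z$.

This density is at most $C(1+z^\theta)$, since $(z+r)/(1+r)$ lies between 1 and $z$. Consequently, for each $k>0$ and some $\beta_0>0$,

$$E_\theta Z_j^{-k}\le C,\qquad P_\theta(Z_j>t\mid Z_l,\ l\ne j)\le Ct^{-\beta_0}. \tag{3.5}$$

The next lemma is the reason for using stable weights. It shows that $\sum R_{jj}^\beta$ is asymptotically determined by the dimension of $L$.

**Lemma 3.2.** *Let $N=\sum_jR_{jj}^\beta$ and $W=(q(\theta)N-d)/n$. Then $E_\theta\min(W^2,|W|)\le Cn^{-\beta}$.*

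*Proof.* We have $EZe^{-\lambda Z}=\beta\lambda^{\beta-1}Ee^{-\lambda Z}$. Hence, for $r\ge0$,

$$
\begin{aligned}
E\,Z(Z+r)^{\theta-1}&=\frac1{\Gamma(1-\theta)}\int_0^\infty\lambda^{-\theta}\,EZe^{-\lambda(Z+r)}\,d\lambda\\
&=\frac\beta{\Gamma(1-\theta)}\int_0^\infty\lambda^{\beta-\theta-1}Ee^{-\lambda(Z+r)}\,d\lambda=q(\theta)\,E(Z+r)^{\theta-\beta}.
\end{aligned} \tag{3.6}
$$

Put $\eta_j=q(\theta)R_{jj}^\beta-Z_jR_{jj}$. Then $W=n^{-1}\sum\eta_j$. By (3.6), $\eta_j$ has conditional $P_\theta$-mean zero given the weights other than $Z_j$. By (3.5), $E_\theta\eta_j^2\le C$.

Suppose $R_{jj}>0$, since otherwise $\eta_j=0$. The matrix

$$R^{(j)}=R(L\cap e_j^\perp)=R-Re_je_j^TR/R_{jj}$$

does not depend on $Z_j$. From $R\mathbf ZR=R$ we get $\sum_lZ_l(R_{ll}-R^{(j)}_{ll})=1$. Let $N^{(j)}=\sum_l(R^{(j)}_{ll})^\beta$. Hölder's inequality gives

$$0\le N-N^{(j)}\le\sum_l(R_{ll}-R_{ll}^{(j)})^\beta\le\Big(\sum_lZ_l^{-\beta/(1-\beta)}\Big)^{1-\beta}.$$

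By (3.5), the last member has $L^2(P_\theta)$ norm at most $Cn^{1-\beta}$. Put $W^{(j)}=(q(\theta)N^{(j)}-d)/n$ and $f(w)=\max(-1,\min(w,1))$. Then

$$E_\theta Wf(W)=\frac1n\sum_jE_\theta\,\eta_j\big(f(W)-f(W^{(j)})\big)\le Cn^{-\beta}.\qquad∎$$

**Lemma 3.3.** *Fix $\varepsilon>0$. Let $Q=x^TR(L)x$, where $x$ has law $\nu$ and is independent of $\mathbf Z$. Uniformly for $d\ge\varepsilon n$,*

$$\log E_\theta Q^\theta=K(\theta)+\frac\theta\beta\log\frac dn+o(1),\qquad E\log Q=K'(0)+\frac1\beta\log\frac dn+o(1). \tag{3.7}$$

*Proof.* (1) We show that $E_\theta Q^\tau\le C$ for each $\tau\in(-\frac12,\beta)$. For $\tau>0$, use $Q\le\sum\xi_j^2/Z_j$, Lemma 2.2(i) and (3.5).

For $\tau<0$, let $Z_*$ be the $k$th largest weight, $k=\lceil d/2\rceil$. Let $L'$ consist of the vectors in $L$ that vanish at the positions of the $k-1$ largest weights. Then $\dim L'\ge d/2$, and (3.3) gives $Q\ge\|P_{L'}x\|^2/Z_*$. By (3.5),

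$$P_\theta(Z_*>t)\le\binom nk(Ct^{-\beta_0})^k\le(C't^{-\beta_0})^k.$$

So $E_\theta Z_*\le C$, and Lemma 2.2(ii) applies.

(2) Fix weights with $n^{-1}\sum Z_j^{-2}\le A$. This event has $P_\theta$-probability at least $1-C/A$. We show that $Q-Q_0\to0$ in probability, uniformly in such weights, where $Q_0=\sum R_{jj}\xi_j^2$.

Let $x'$ retain the coordinates of $x$ with $|\xi_j|\le\delta$, and let $x''=x-x'$. At $x'$, both quadratic forms are at most $\sum\xi_j^2\mathbf 1_{\{|\xi_j|\le\delta\}}/Z_j$. By Karamata's theorem, this has mean at most $C\sqrt A\,\delta^{2-\alpha}$ for large $n$.

Outside an event of probability at most $C\delta^\alpha$, all $|\xi_j|\le1/\delta$. The two forms then differ at $x''$ by at most

$$\delta^{-2}\sum_{j\ne l}|R_{jl}|\,\mathbf 1_{\{|\xi_j|>\delta,\ |\xi_l|>\delta\}}.$$

The mean of this sum is at most $C_\delta n^{-2}\sum|R_{jl}|\le C_\delta n^{-1}(\operatorname{tr}R^2)^{1/2}\le C_\delta\sqrt{A/n}$.

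The square roots of the two forms are seminorms in $x$, and both are tight by Lemma 2.2(i). Letting $n\to\infty$ and then $\delta\to0$ proves the claim.

(3) For the same weights, $n^{-1}\sum R_{jj}^2\le A$. Also $n\chi_n(t)\le C\max(1,t)$, by concavity. So (1.5) gives

$$E_xe^{-\lambda Q_0}=\prod_j\big(1-\chi_n(\lambda R_{jj})\big)=\exp(-\lambda^\beta N/n)+o(1).$$

Now take any sequence of subspaces with $d/n\to t\ge\varepsilon$. By Lemma 3.2 and (2), under $P_\theta$ the variable $Q$ converges in distribution to $(t/q(\theta))^{1/\beta}Z$. By (1), $Q^\theta$ and $\log Q$ are uniformly integrable. This gives the first formula, and the case $\theta=0$ gives the second. Uniformity follows by passing to subsequences. ∎

We can now finish the proof of the theorem. Let $\epsilon_d$ be the supremum, over subspaces of dimension $d$, of the absolute error in (3.1). By (3.4),

$$E\big[\|P_Lx\|^{2\theta}\Delta(L\cap x^\perp)^\theta\big]=E\Delta(L)^\theta\cdot E_\theta Q^\theta.$$

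Condition on the first row in (1.6), and apply the definition of $\epsilon_{d-1}$ to $L\cap x_1^\perp$. With (3.7) this gives $\epsilon_d\le\epsilon_{d-1}+o(1)$, uniformly for $d\ge\varepsilon n$. For $d\le\varepsilon n$, Lemma 3.1 gives $\epsilon_d\le Cn\varepsilon\log(e/\varepsilon)$, with $C$ independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, (3.1) follows.

For (3.2), take logarithms in (3.4) and use the second formula of (3.7) in the same induction. ∎

## 4. Limit Theorems for the Moments

For $0<\theta<\beta$ define

$$M_y(\theta)=\inf_{a>0}\big\{\log E(1+aZ)^\theta-\theta y\log a\big\}.$$

For $y=1$ the infimum is approached as $a\to\infty$, so $M_1(\theta)=\log m(\theta)$. We use this last formula for $\theta\le0$ as well.

**Theorem 4.1.** *Under conditions* (1.1) *and* (1.2), *for $0<\theta<\beta$,*

$$\frac1n\log E\,|b_n^{-2}\mathbf S|^\theta\to\Phi_y(\theta):=yK(\theta)+\frac\theta\beta(y\log y-y)+M_y(\theta). \tag{4.1}$$

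*If $p=n$, this holds for $-\frac12<\theta<\beta$.*

*Remark 4.1.* Written out,

$$\Phi_1(\theta)=2\log\frac{\Gamma(1-\theta/\beta)}{\Gamma(1-\theta)}+\frac\theta\beta\Big(\log\frac{\Gamma(1-\theta)}{\beta\,\Gamma(\beta-\theta)}-1\Big).$$

*Proof of Theorem 4.1.* For $p=n$, take $V=\mathbf I$ in (3.1). From now on let $p<n$ and $\theta>0$.

Let $G$ be an $n\times p$ standard normal matrix, independent of $\mathbf X$ and $\mathbf Z$. Write $G=V(G^TG)^{1/2}$. Then $V$ is a uniformly distributed orthonormal frame, independent of $G^TG$. By rotational invariance,

$$\big(\det b_n^{-1}\mathbf XV\big)^2=e^F\zeta, \tag{4.2}$$

where $\zeta$ is independent of $\mathbf X$ and is distributed as the squared determinant of the first $p$ rows of $V$. Apply the $\chi^2$ factorization [13, (5.1)] to $G$ and to its first $p$ rows. This gives

$$E\zeta^\theta=\prod_{i=1}^p\frac{E(\chi^2_i)^\theta}{E(\chi^2_{n-p+i})^\theta}=e^{-\theta nh(y)+o(n)},\qquad h(y)=-y\log y-(1-y)\log(1-y).$$

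Exponentiate (3.1), with $d=p$, and average over $V$. It remains to prove that

$$\frac1n\log E(\det V^T\mathbf ZV)^\theta\to M_y(\theta)-\theta h(y). \tag{4.3}$$

For a positive diagonal matrix $D$ put

$$J(D)=\inf_{a>0}\Big\{\sum_j\log(1+aD_j)-p\log a\Big\}.$$

Note that $J(\mathbf I)=nh(p/n)$. The next lemma is a form of the known Shannon transform formula [19]. We include a short proof.

**Lemma 4.1.** *Fix $\delta\in(0,1)$. Uniformly for $\delta\le D_j\le1/\delta$, both $E\log\det V^TDV$ and $\theta^{-1}\log E(\det V^TDV)^\theta$ equal $J(D)-J(\mathbf I)+O(\log n)$.*

*Proof.* Regard $f=\log\det V^TDV$ as a function on $SO(n)$. Its gradient has Hilbert–Schmidt norm at most $\Lambda=2\delta^{-2}\sqrt n$. The concentration inequality for Haar measure [1, Section 4.4] gives

$$0\le\log Ee^{t(f-Ef)}\le Ct^2\Lambda^2/n.$$

So it is enough to evaluate $\log Ee^{-f/2}$ up to $O(\log n)$. By Gaussian integration,

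$$E(\det G^TDG)^{-1/2}=(2\pi)^{-p/2}\int_{\mathbb R^p}\prod_j(1+D_j\|u\|^2)^{-1/2}du=c_p\int_{-\infty}^\infty e^{-k_D(t)/2}dt,$$

where $k_D(t)=\sum\log(1+e^tD_j)-pt$ and $c_p$ depends only on $p$. Dividing by the same expression for $D=\mathbf I$ gives $Ee^{-f/2}$.

We have $\min k_D=J(D)\le Cn$ and $|k_D'|\le n$. Since $1\le p<n$, we also have $k_D(t)\ge|t|-Cn$. Hence the last integral lies between $cn^{-1}e^{-J(D)/2}$ and $Cne^{-J(D)/2}$. ∎

Let $\bar Z=\max(\delta,\min(Z,1/\delta))$. We shall use that

$$0\le\frac{\partial\log\det V^T\mathbf ZV}{\partial\log Z_j}=Z_jR_{jj}\le1. \tag{4.4}$$

*Upper bound in* (4.3). By (4.4), $\det V^T\mathbf ZV\le\det V^T\bar{\mathbf Z}V\cdot\prod\max(1,Z_j/\bar Z_j)$. By Lemma 4.1, for each $a>0$ the upper limit in (4.3) is at most

$$\log E\big[(1+a\bar Z)^\theta\max(1,Z/\bar Z)^\theta\big]-\theta y\log a-\theta h(y).$$

Let $\delta\to0$, using dominated convergence, and take the infimum over $a$.

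*Lower bound in* (4.3). Let $\rho$ be a distribution with relative entropy $I(\rho)$ with respect to the law of $Z$. Write $E_\rho$ when the weights are i.i.d. with law $\rho$. Jensen's inequality, (4.4) and Lemma 4.1 show that the left member of (4.3) is at least

$$\theta\Big(\frac1nE_\rho J(\bar{\mathbf Z})-h(y)-E_\rho|\log(Z/\bar Z)|\Big)-I(\rho)+o(1). \tag{4.5}$$

(i) *The case $y<1$.* The infimum defining $M_y(\theta)$ is attained at some $a$. Take $\rho$ with density proportional to $(1+az)^\theta$ relative to the law of $Z$. Stationarity at $a$ means that $E_\rho[aZ/(1+aZ)]=y$. By convexity in $\log a'$, the same $a$ minimizes $E_\rho\log(1+a'Z)-y\log a'$.

For fixed $\delta$, the minimizer in $J(\bar{\mathbf Z})$ stays in a compact subset of $(0,\infty)$. The law of large numbers therefore gives

$$
\begin{aligned}
\lim\frac1nE_\rho J(\bar{\mathbf Z})&=\inf_{a'}\{E_\rho\log(1+a'\bar Z)-y\log a'\}\\
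&\ge E_\rho\log(1+aZ)-y\log a-E_\rho|\log(Z/\bar Z)|.
\end{aligned}
$$

Moreover $I(\rho)=\theta E_\rho\log(1+aZ)-\log E(1+aZ)^\theta$. Letting $\delta\to0$ in (4.5) gives $M_y(\theta)-\theta h(y)$.

(ii) *The case $y=1$.* Since $1+u\ge u^{p/n}$, we have $J(\bar{\mathbf Z})\ge(p/n)\sum\log\bar Z_j$. Take $\rho$ with density proportional to $z^\theta$. Then (4.5) gives $\log m(\theta)$ as $\delta\to0$.

This proves (4.3) and the theorem. ∎

For $y<1$, let $a=a(y)$ be the unique positive solution of

$$E\frac1{1+aZ}=\int_0^\infty e^{-\lambda-(a\lambda)^\beta}d\lambda=1-y.$$

With $K'(0)$ and $K''(0)$ from (1.4), define

$$\mu(y)=yK'(0)+\frac{y\log y-y}\beta+E\log(1+aZ)-y\log a, \tag{4.6}$$

$$\sigma^2(y)=yK''(0)+\operatorname{Var}\log(1+aZ). \tag{4.7}$$

For $y=1$ define

$$\mu(1)=K'(0)-\frac1\beta+E\log Z,\qquad\sigma^2(1)=K''(0)+\operatorname{Var}\log Z. \tag{4.8}$$

**Lemma 4.2.** *As $\theta\downarrow0$, $\ \Phi_y(\theta)=\theta\mu(y)+\frac12\theta^2\sigma^2(y)+o(\theta^2)$.*

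*Proof.* For $y=1$ this is Taylor's formula. Let $y<1$. Since $|\log(1+aZ)-\log(1+a)|\le|\log Z|$, we have, uniformly in $a>0$,

$$\theta^{-1}\log E(1+aZ)^\theta=E\log(1+aZ)+\tfrac\theta2\operatorname{Var}\log(1+aZ)+O(\theta^2).$$

The variance is bounded and continuous in $a$. The function $E\log(1+aZ)-y\log a$ is strictly convex in $\log a$, tends to infinity at both ends, and is minimal at $a(y)$. So the minimizer in $M_y(\theta)$ tends to $a(y)$, and the expansion follows. ∎

## 5. The Limit Distribution

**Theorem 5.1.** *Assume* (1.1) *and* (1.2), *and let $\mu(y)$ and $\sigma^2(y)$ be given by* (4.6)–(4.8). *Then $\sigma^2(y)>0$,*

$$E\log|\mathbf S|=2p\log b_n+n\mu(y)+o(n),\qquad\operatorname{Var}\log|\mathbf S|=n\sigma^2(y)+o(n),$$

*and*

$$\frac{\log|\mathbf S|-E\log|\mathbf S|}{\sqrt n}\ \xrightarrow{d}\ N(0,\sigma^2(y)).$$

*Remark 5.1.* For $y=1$ there is no condition on how fast $p/n$ tends to 1, and $p=n$ is allowed.

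*Proof of Theorem 5.1.* Let $B$ be a list of $k$ linearly independent vectors, and write $\#B=k$. Let $\Psi(B)$ be the expectation of $F$ when the first $k$ rows are fixed at $B$. For $k<p$ put

$$D(B,x)=\Psi(B,x)-\Psi(B),\qquad s^2(B)=\int D(B,x)^2\,d\nu(x).$$

With $B_k=(x_1,\dots,x_k)$, we have the martingale decomposition

$$F-EF=\sum_{k=0}^{p-1}D(B_k,x_{k+1}),$$

whose conditional variances are $s^2(B_k)$.

**Lemma 5.1.** *For every $B$, $\ \int e^{\gamma_0|D(B,x)|}d\nu(x)\le C$.*

*Proof.* Let $P$ project on the orthogonal complement of the $p-1$ rows other than $x$. Let $x'$ be an independent row and $g$ an independent standard normal vector. Averaging over everything except $B$ and $x$, we get from (1.6)

$$D(B,x)=E\log\frac{\|Px\|^2}{\|Px'\|^2}=2E\log\Big|\frac{\langle Pg,x\rangle}{\langle Pg,x'\rangle}\Big|.$$

Apply Jensen's inequality and Lemma 2.1. ∎

We next approximate $\Psi$. Let $V$ be a uniformly distributed $n\times p$ orthonormal frame, as in (4.2). Let $L_B$ consist of the vectors in the range of $V$ that are orthogonal to $B$. Its dimension is $p-\#B$ almost surely. Regarding $B$ as a matrix of rows, define

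$$H(B)=E\big[\log\det(BVV^TB^T)+\log\Delta(L_B)\big],\qquad A(B,x)=E\log x^TR(L_B)x.$$

Here the expectations are over $V$ and $\mathbf Z$. By (1.6) and (3.4),

$$H(B,x)-H(B)=A(B,x). \tag{5.1}$$

By (4.2), $F$ differs by a constant from the average over $V$ of $\log(\det b_n^{-1}\mathbf XV)^2$. Split off the rows of $B$ by (1.6), and apply (3.2) to $L_B$. This gives, uniformly in $B$,

$$\Psi(B)=H(B)+c_{n,p,k}+o(n),\qquad k=\#B, \tag{5.2}$$

for certain constants $c_{n,p,k}$.

Put $\bar A(B)=\int A(B,x)\,d\nu(x)$. By Lemma 3.3, for $p-\#B\ge\varepsilon n$,

$$\bar A(B)=K'(0)+\frac1\beta\log\frac{p-\#B}n+o(1). \tag{5.3}$$

Suppose $B'$ is obtained from $B$ by inserting at most $\delta n$ rows, and $p-\#B'\ge\varepsilon n$. Then $L_{B'}\subset L_B$, so $A(B',x)\le A(B,x)$ by (3.3). Therefore

$$\int|A(B,x)-A(B',x)|\,d\nu(x)=\bar A(B)-\bar A(B')\le\frac\delta{\beta\varepsilon}+o(1). \tag{5.4}$$

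The error in (5.2) may be much larger than $\sqrt n$. Nevertheless, concavity allows us to take increments in that formula.

**Lemma 5.2.** *Fix $\varepsilon>0$. Uniformly for $\#B\le p-2\varepsilon n$,*

$$\int\big|D(B,x)-A(B,x)+\bar A(B)\big|\,d\nu(x)\to0.$$

*Proof.* Fix $B$ and a function $f$ with $|f|\le1$ and $\int f\,d\nu=0$. Let $\nu'=(1+f)\nu$. Let $u(i)$ be the expectation of $F$ when the rows of $B$ are fixed, $i$ further rows have law $\nu'$, and the remaining rows have law $\nu$, all independently. Then

$$u(1)-u(0)=\int f(x)D(B,x)\,d\nu(x).$$

(1) *The sequence $u$ is concave.* Its second difference is an average of expressions $\iint f(x)f(x')F\,d\nu(x)\,d\nu(x')$, in which all rows except $x$ and $x'$ are fixed. Let $P$ project on the orthogonal complement of the fixed rows, and put $w(x)=Px/\|Px\|$. Then

$$F=\text{const}+\log\|Px\|^2+\log\|Px'\|^2+\log\big(1-\langle w(x),w(x')\rangle^2\big).$$

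All terms are integrable by Lemma 2.2. The first three contribute zero, because $\int f\,d\nu=0$. Expanding the last logarithm, we see that it contributes

$$-\sum_{r=1}^\infty\frac1r\Big\|\int f(x)\,w(x)^{\otimes2r}\,d\nu(x)\Big\|^2\le0.$$

(2) Let $0<\delta<\varepsilon$ and $l=[\delta n]$. The difference $u(l)-u(0)$ is the change in the mean of $\Psi(B,B')$ when the $l$ rows of $B'$ are drawn from $\nu'$ instead of $\nu$. By (5.2), $\Psi$ may be replaced by $H$ at a cost of $o(n)$. Add the rows of $B'$ one at a time, and use (5.1), (5.4) and $\nu'\le2\nu$. This gives

$$\Big|\frac{u(l)-u(0)}l-\int f(x)A(B,x)\,d\nu(x)\Big|\le\frac{3\delta}{\beta\varepsilon}+o(1),$$

uniformly in $B$ and $f$.

(3) Put $W(x)=D(B,x)-A(B,x)+\bar A(B)$, so that $\int W\,d\nu=0$. By (1), $u(1)-u(0)\ge(u(l)-u(0))/l$. With (2) this yields

$$\int fW\,d\nu\ge-\frac{3\delta}{\beta\varepsilon}-o(1).$$

Choose $f=-\frac12\big(\operatorname{sgn}W-\int\operatorname{sgn}W\,d\nu\big)$. The left member becomes $-\frac12\int|W|\,d\nu$. Let $n\to\infty$ and then $\delta\to0$. ∎

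Put $\sigma_n^2=n^{-1}\operatorname{Var}F=n^{-1}\sum_kEs^2(B_k)$. By Lemma 5.1, $s^2(B)$ and $\sigma_n^2$ are bounded.

**Lemma 5.3.** *For every $\eta>0$ there is $c(\eta)>0$ such that, for large $n$,*

$$P\Big(\Big|\frac1n\sum_{k=0}^{p-1}s^2(B_k)-\sigma_n^2\Big|>\eta\Big)\le e^{-c(\eta)n}. \tag{5.5}$$

*Moreover, $\liminf\sigma_n^2>0$.*

*Proof.* Let $B$ and $\tilde B$ both have $k\le p-2\varepsilon n$ rows, and let them differ in at most $\delta n$ places. Apply (5.4) twice, starting from their common rows, and then use Lemma 5.2. We get

$$\|D(B,\cdot)-D(\tilde B,\cdot)\|_{L^1(\nu)}\le\frac{4\delta}{\beta\varepsilon}+o(1).$$

The $L^4$ norms are bounded by Lemma 5.1, and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$. Hence

$$|s^2(B)-s^2(\tilde B)|\le C(\delta/\varepsilon)^{1/3}+o(1), \tag{5.6}$$

with $C$ independent of $\delta$ and $\varepsilon$.

We use concentration in the Hamming metric [14, Chapter 1]. Let $k\le n$, and let a set have $\nu^{\otimes k}$-measure at least $\frac12$. Then the probability that $B_k$ differs from every member of the set in more than $\delta n$ rows is at most $2e^{-c\delta^2n}$.

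Apply this to the sets where $s^2$ is at most, and at least, its median. By (5.6), $s^2(B_k)$ is within $C(\delta/\varepsilon)^{1/3}+o(1)$ of its median, except with probability $4e^{-c\delta^2n}$. Since $s^2$ is bounded, the median may be replaced by the mean. The terms with $k>p-2\varepsilon n$ contribute at most $C\varepsilon$ to the average in (5.5). Choose $\varepsilon$ and then $\delta$ small, and take a union bound over $k$. This proves (5.5).

For the last statement, let $\#B\le p/2$. By (5.3), $\bar A(B)\ge-C$. Since $R\le\mathbf Z^{-1}$, Jensen's inequality gives $A(B,x)\le\log(\|x\|^2EZ^{-1})$. Thus $A(B,x)-\bar A(B)\le-1$ whenever $\|x\|^2\le c_0$, for a small constant $c_0>0$. The probability of this event tends to $P(Z\le c_0)>0$. By Lemma 5.2, $s^2(B)\ge c>0$ for all such $B$ and large $n$. ∎

It remains to identify the limits of $EF/n$ and $\sigma_n^2$. For small $\theta>0$, Lemma 5.1 gives

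$$\Lambda_k(\theta):=\log\int e^{\theta D(B_k,x)}d\nu(x)=\tfrac12\theta^2s^2(B_k)+O(\theta^3),\qquad0\le\Lambda_k(\theta)\le C\theta^2.$$

The variable $\mathcal M=\exp\big(\theta(F-EF)-\sum_k\Lambda_k(\theta)\big)$ satisfies $E\mathcal M=1$ and $E\mathcal M^2\le e^{C\theta^2n}$. Also

$$Ee^{\theta(F-EF)}=E\Big[\mathcal M\exp\sum_k\Lambda_k(\theta)\Big].$$

By the Schwarz inequality, the event in (5.5) contributes at most $\exp(C\theta^2n-c(\eta)n/2)$ to this expectation, and likewise to $E\mathcal M$. This tends to zero if $\theta\le\theta_0(\eta)$. For such $\theta$,

$$\frac1n\log Ee^{\theta F}=\theta\,\frac{EF}n+\frac{\theta^2}2\sigma_n^2+O(\eta\theta^2+\theta^3)+o(1), \tag{5.7}$$

where the constant in the $O$-term does not depend on $\eta$ or $\theta$.

By Theorem 4.1, the left member tends to $\Phi_y(\theta)$. In particular $EF/n$ is bounded. Take a subsequence along which $EF/n$ and $\sigma_n^2$ converge. Compare (5.7) with Lemma 4.2, letting $\theta\downarrow0$ and then $\eta\downarrow0$. The two limits must be $\mu(y)$ and $\sigma^2(y)$. This proves the formulas for the mean and the variance. By Lemma 5.3, $\sigma^2(y)>0$.

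Finally, consider the martingale differences $D(B_k,x_{k+1})/\sqrt n$. By (5.5), the sum of their conditional variances tends to $\sigma^2(y)$ in probability. By Lemma 5.1, the sum of their conditional fourth moments is $O(1/n)$, so the Lindeberg condition holds. The martingale central limit theorem [11, Corollary 3.1] completes the proof of Theorem 5.1. ∎

**Example 5.1.** Let $\mathbf X$ be an $n\times n$ matrix of independent standard Cauchy variables. Here $\beta=\frac12$, $b_n=2n/\sqrt\pi$ and $\psi(\frac12)+\gamma=-2\log2$. Hence

$$E\log|\det\mathbf X|=n\log n+\Big(\gamma-1+\log\frac4\pi\Big)n+o(n),$$

$$\frac{\log|\det\mathbf X|-E\log|\det\mathbf X|}{\sqrt n}\ \xrightarrow{d}\ N\Big(0,\ \frac{\pi^2}4-2\log2\Big).$$

### *A Note on the Limit $\alpha\to2$*

If we formally put $\beta=1$, then $Z=1$ and $K'(0)=K''(0)=0$. Formula (4.6) becomes

$$\mu(y)=-(1-y)\log(1-y)-y,$$

which is $y$ times the limit in [13, Corollary 5.1]. Formula (4.7) becomes $\sigma^2(y)=0$. This agrees with the normal case, where the variance of $\log|\mathbf S|$ is $O(\log n)$.

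### *A Note on the Conditions*

The limit distribution in Theorem 5.1 is centered at the exact mean. The expansion of that mean has an error $o(n)$, so it cannot be substituted as the centering. Indeed, $b_n$ is itself defined only up to a factor $1+o(1)$. The bounded density is used for the estimates of Section 2, and it ensures that the rows are almost surely linearly independent. Distributions with atoms, the index $\alpha=2$ and the ratio $y=0$ are not covered.
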